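# Folded concave penalized sparse linear regression: tight signal-strength requirements for local solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yao, Li and Ye showed that a second-order stationary point of folded concave penalized least squares is the oracle solution if its objective value is small and the signal is strong. This paper determines how strong the signal must be, up to absolute constants and in the worst case over normalized fixed designs with sub-Gaussian errors. Let $s$ be the sparsity, $r$ the sparse eigenvalue, $\kappa$ the restricted eigenvalue, and $\ell=\sigma\sqrt{\ln p/n}$. For SCAD and MCP with shape parameter $a\in[1/2,4]$, we obtain three results. (i) For all local solutions with suboptimality gap at most $\Gamma$ to be the oracle solution, the required squared signal is $\min\{(\ell^2+\Gamma)/r,\ \ell^2/r^3+\Gamma/(r^2s)\}$. (ii) For all local solutions whose objective value is at most that of the Lasso, it is $\ell^2\min\{s,1/r\}/(r\kappa^2)$. First-order stationarity suffices in both cases, and local minimality does not help. (iii) If $s\ge\kappa^{-3}$, local linear approximation started from a Lasso with parameter at least $\ell/2$ needs a signal of order $\ell/\kappa^2$, however it is tuned. In contrast, order $\ell/\kappa$ suffices when $a=1/\kappa$. The lower bounds hold for $s\ge16$, small $r$ and $\kappa$, $n$ polynomially large in $s/\kappa$, and $n\le p\le n^2$.

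**Keywords** Sparse recovery; Folded concave penalty; Oracle property; Restricted eigenvalue; Lower bound

## 1 Introduction

Let $b=Ax^{true}+W$, where $A\in\mathbb R^{n\times p}$ is fixed and the errors $W$ are sub-Gaussian with scale $\sigma$. The true parameter has support $S$ of size $s$ and minimal signal strength $\beta:=\min_{i\in S}|x_i^{true}|$. The *oracle solution* $x^{oracle}$ is the least squares fit on $S$. One hopes to find it, without knowing $S$, as a local solution of

$$\min_x\ f(x):=\frac1{2n}\|Ax-b\|^2+\sum_{i=1}^pP_\lambda(|x_i|).\tag{1}$$

Here $P_\lambda$ is SCAD [3] or MCP [15], with shape parameter $a$. We write $x^{lasso}$ for any minimizer of $\frac1{2n}\|Ax-b\|^2+\mu\|x\|_1$, and put $\ell:=\sigma\sqrt{\ln p/n}$.

Liu, Yao, Li and Ye [11] give a theory of (1) that does not depend on the algorithm. It covers all points that satisfy a second-order condition, the S³ONC, and lie in a given sub-level set of $f$. Their Theorem 4 bounds the required signal in terms of the suboptimality gap. Their Corollary 6 treats MCP with $a\in[0.8,1)$. It states that every S³ONC solution with $f(x)\le f(x^{lasso})$ is the oracle solution once

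$$\beta^2\gtrsim\frac{\ell^2}{r\kappa^2}\cdot s\cdot\frac1r.\tag{2}$$

Here $r$ is the sparse eigenvalue and $\kappa\le r$ is the restricted eigenvalue (RE). The corresponding result for SCAD is left open there.

Approximately optimal local solutions are also studied in [16,14]. For the local linear approximation (LLA) of [20] started from the Lasso, [4] requires $\beta\gtrsim\sqrt s\,\ell/\kappa$ under the RE condition. Conditions free of $s$ appear in [15,12,5]. They concern particular local solutions or a constrained problem, and they bound the concavity of the penalty by the curvature of the loss. Among these, [5] is closest to our upper bounds, since it assumes only an RE condition on the design.

The negative results known to us address other questions. [17,6] prove complexity-theoretic separations from subset selection. [18] constructs local minimizers with large prediction error, without restricting them to the sub-level sets above. [9] gives a three-variable example in which Lasso-initialized LLA selects a wrong model when a signal is of order $\lambda$.

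We find the exact order of the required signal for $a\in[1/2,4]$. This range contains the values in [11] and the customary choices $3$ and $3.7$. In (2), *the product of $s$ and $1/r$ can be replaced by their minimum, and by nothing smaller*. The improvement also holds for SCAD and needs no second-order condition. The lower bound comes from one instance that defeats all $\lambda$ and $\mu$ simultaneously, so it applies to data-driven tuning.

We also determine the dependence on the gap and on $a$. For $r=\kappa$ small, $s\ge\kappa^{-3}$, and $(n,p)$ as in Condition L below, the results are as follows.

| Solutions required to be the oracle solution | Shape parameter | Necessary and sufficient order of $\beta$ |
|---|---|---|
| Global minimizers | $a\in[1/2,4]$ | $\ell\kappa^{-1/2}$ |
| Local solutions with $f\le f(x^{lasso})$ | $a=1/\kappa$ | $\ell\kappa^{-1}$ |
| Local solutions with gap at most $\Gamma\in[\ell^2/\kappa^2,\ s\ell^2/\kappa]$ | $a\in[1/2,4]$ | $\ell\kappa^{-3/2}$ |
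| Local solutions with $f\le f(x^{lasso})$ | $a\in[1/2,4]$ | $\ell\kappa^{-2}$ |
| LLA started from a Lasso with $\mu\ge\ell/2$ | $a\in[1/2,4]$ | $\ell\kappa^{-2}$ |

Section 2 introduces the optimality conditions. Section 3 states the algorithm-independent results, and Section 4 proves them. Section 5 treats LLA, and Section 6 concludes.

We write $X=A/\sqrt n$, $y=b/\sqrt n$ and $\xi=W/\sqrt n$, so that the loss is $\frac12\|Xx-y\|^2$. The columns of $X$ are $X_i$, and $\Pi_T$ is the projection onto the span of those indexed by $T$. The norm $\|\cdot\|$ is Euclidean. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

## 2 Optimality Conditions and Sub-level Sets

Let $P=P_\lambda$, $\tau=a\lambda$ and $\bar P=P(\tau)$. Both penalties vanish at zero. MCP has $P'(t)=(\lambda-t/a)_+$. SCAD, for which $a>1$ is understood, has $P'(t)=\min\{\lambda,(\tau-t)_+/(a-1)\}$. In both cases $P$ is concave, is constant on $[\tau,\infty)$, and satisfies

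$$\lambda(1-t/\tau)_+\le P'(t)\le\lambda,\qquad \tfrac\lambda2\min\{t,\tau\}\le\bar P\min\{t/\tau,1\}\le P(t)\le\lambda\min\{t,\tau\}.\tag{3}$$

Since $f$ is bounded below and is quadratic on each of finitely many polyhedra, it attains its minimum. The *gap* of $x$ is $f(x)-\min f$.

**First-order necessary condition (FONC).** There are $z_i\in P'(|x_i|)\,\partial|x_i|$ with $X^\top(Xx-y)+z=0$.

**$k$-optimality.** The point $x$ is a local minimizer, and $f(x)\le f(v)$ for every $v$ with at most $k$ non-zero entries outside the support of $x$.

The second notion is in the spirit of the swap conditions of [8]. It allows $k$ additions, any number of deletions, and a complete refit. Global minimizers are $k$-optimal, local minimizers satisfy the S³ONC, and the S³ONC implies the FONC.

**Definition 1.** A level $F\ge\min f$ is *safe* if $x^{oracle}$ is the only FONC solution with $f\le F$. It is *unsafe* if some local minimizer with $f\le F$ has support different from $S$.

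Either property carries over to S³ONC solutions and to second-order KKT points.

## 3 Signal Strength Required by Local Solutions

### 3.1 Setting and assumptions

Throughout, $s\ge1$ and $p\ge5$.

**Assumption A.**

- **A.1** $\mathrm{Prob}[|v^\top W|\ge t]\le2e^{-t^2/2\sigma^2}$ for all unit vectors $v$ and all $t>0$.
- **A.2** $\|X_i\|\le1$ for all $i$.
- **A.3** $\|Xv\|^2\ge r\|v\|^2$ whenever $\|v\|_0\le4s$, where $0<r\le1$.

**RE condition** [1,11]. $\|Xv\|^2\ge\kappa\|v\|^2$ whenever $\|v_{J^c}\|_1\le3\|v_J\|_1$ for some $J$ of size $s$, where $\kappa>0$.

Every $4s$-sparse vector lies in one of these cones, so we may take $r\ge\kappa$.

Our examples are *Gaussian instances*: the design is fixed, $\|X_i\|=1$ for all $i$, and $W\sim N(0,\sigma^2I)$. They are built in the following range.

**Condition L.** $s\ge16$, $\ 0<\kappa\le r\le1/200$, $\ n\ge(s/\kappa)^C$, and $n\le p\le n^2$.

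### 3.2 Major results

#### 3.2.1 An arbitrary suboptimality gap

For $\Gamma\ge0$, define

$$\lambda_\Gamma^2:=\max\Big\{\ell^2,\ \frac\Gamma s,\ \min\Big\{\Gamma,\frac{\ell^2}r\Big\}\Big\},\qquad \beta_{\lambda,\Gamma}^2:=\min\Big\{\frac{\lambda^2}{r^2},\ \frac{\lambda^2+\Gamma}r\Big\}.$$

**Theorem 1.** *Under Assumption A, the following holds with probability at least $1-5/p$, for both penalties, all $a\in[1/2,4]$ and all $\Gamma\ge0$. If $\lambda\ge C\lambda_\Gamma$ and $\beta\ge C\beta_{\lambda,\Gamma}$, then the level $f(x^{oracle})+\Gamma$ is safe. In particular, $\min f+\Gamma$ is safe.*

Each of the two conditions is necessary.

**Theorem 2.** *Let Condition L hold with $\kappa=r$, and let $\beta>0$. There is a Gaussian instance with minimal signal $\beta$, satisfying A.3 and the RE condition, on which the following holds with probability at least $1-n^{-c}$. For both penalties, all $a\in[1/2,4]$ and all $\Gamma\ge0$, the level $\min f+\Gamma$ is unsafe whenever $\lambda\le c\lambda_\Gamma$ or $\beta\le c\beta_{\lambda,\Gamma}$.*

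**Corollary 1.** *Let*

$$\beta_\Gamma^2:=\min\Big\{\frac{\ell^2+\Gamma}r,\ \frac{\ell^2}{r^3}+\frac\Gamma{r^2s}\Big\}.$$

*In the setting of Theorem 1, if $\beta\ge C\beta_\Gamma$, some $\lambda$ makes $\min f+\Gamma$ safe. In the setting of Theorem 2, if $\beta\le c\beta_\Gamma$, this level is unsafe for every $\lambda>0$.*

**Remark 1.** A main message of [11] is that better optimization gives better statistical guarantees. Corollary 1 gives the exact worst-case relation. When $s\gg1/r$, the relation has a plateau: $\beta_\Gamma\asymp\ell r^{-3/2}$ throughout $\ell^2/r^2\le\Gamma\le s\ell^2/r$. Reducing the gap by the factor $rs$ across this range changes the required signal only by a constant factor.

#### 3.2.2 The sub-level set of the Lasso

**Theorem 3.**

1. *Let Assumption A and the RE condition hold, and let $a\in[1/2,4]$. Take $\mu=4\ell$ and $\lambda=C_0\ell/\kappa$ for a suitable absolute constant $C_0$. If*
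$$\beta^2\ge C\,\frac{\ell^2}{r\kappa^2}\min\Big\{s,\frac1r\Big\},$$
*then $f(x^{lasso})$ is safe for both penalties with probability at least $1-5/p$.*

2. *Let Condition L hold, let $1\le k\le s/8$ be an integer, and let*
$$0<\beta^2\le c\,\frac{\ell^2}{r\kappa^2}\min\Big\{\frac sk,\frac1r\Big\}.$$
*There is a Gaussian instance with minimal signal $\beta$, satisfying A.3 and the RE condition, on which the following holds with probability at least $1-n^{-c}$. For both penalties and all $a\in[1/2,4]$, $\lambda>0$ and $\mu\ge0$, some $k$-optimal point with $f\le f(x^{lasso})$ has support different from $S$.*

**Remark 2.** The two parts match for all $k\le\max\{1,rs\}$. Thus optimality against every addition of up to $rs$ variables gives the same guarantee as the FONC.

**Remark 3.** Theorem 4 of [11] asks for $\lambda\gtrsim\ell\sqrt{s/r}$, which the choice $\lambda=35\ell/\kappa$ in their Corollary 6 does not meet for large $s$. Part 1 shows that a choice of order $\ell/\kappa$ is nevertheless valid.

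#### 3.2.3 The role of the shape parameter

**Theorem 4.** *Fix either penalty and $a\ge1/2$, and put $\beta^*(a):=\ell\max\{a,\,1/(a\kappa^2)\}$.*

1. *Let A.1, A.2 and the RE condition hold. Take $\mu=4\ell$ and $\lambda=256\,\ell\max\{1,1/(a\kappa)\}$. If $\beta\ge C\beta^*(a)$, then $f(x^{lasso})$ is safe with probability at least $1-5/p$.*

2. *Let Condition L hold with $r=\kappa$ and $s\ge1/\kappa$, and let $0<\beta\le c\beta^*(a)$. There is a Gaussian instance with minimal signal $\beta$, satisfying the RE condition, on which the following holds with probability at least $1-n^{-c}$. For all $\lambda>0$ and $\mu\ge0$, some local minimizer other than $x^{oracle}$ has $f\le f(x^{lasso})$.*

**Remark 4.** The best choice is $a\asymp1/\kappa$, for which the required sample size is of order $\sigma^2\ln p/(\beta^2\kappa^2)$. For MCP with unit columns, the S³ONC adds something to the FONC only if $a<1$. For $a\in[1/2,1)$, the required sample size is larger by a factor of order $\kappa^{-2}$.

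**Remark 5.** The lower bounds come from two conflicting demands on $\lambda$. The Lasso may spread its error over about $s/\kappa$ small coefficients, so its gap can be of order $s\lambda\ell/\kappa$. A wrong model with $O(s)$ variables may fit perfectly at a cost of only $O(sa\lambda^2)$. Excluding that model requires $a\lambda\gtrsim\ell/\kappa$. On the other hand, an omitted group of nearly collinear signals produces a gradient of only $r\beta$. Detecting that group requires $\lambda\lesssim r\beta$.

## 4 Technical Proofs

Section 4.1 derives the theorems from four lemmas. These are proved in Section 4.2, which also constructs the example. We abbreviate $\theta=x^{true}$, $x^o=x^{oracle}$ and $e=y-Xx^o=(I-\Pi_S)\xi$.

### 4.1 Proofs of the major results

#### 4.1.1 Proof of Theorem 1

Work on the event of Lemma 1. The hypotheses give $\beta\ge C\lambda/\sqrt r$. For large $C$, we therefore have

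$$\lambda\ge208\ell,\qquad\tau\ge\ell,\qquad\Gamma\le s\bar P/8,\qquad|x_i^o|\ge\tau+\beta/2\quad(i\in S).$$

Let $f(x)\le f(x^o)+\Gamma$ and $\delta=x-x^o$. Define

$$M=\{i\in S:|x_i|<\tau\},\qquad L=\{i\notin S:|\delta_i|>3\tau/4\},\qquad q=\sum_{i\notin S}\min\{|\delta_i|/\tau,1\}.$$

Let $u$ be the restriction of $\delta$ to $(S\cup L)^c$. Note that $|\delta_i|\ge\beta/2$ on $M$.

*Step 1: the objective value.* The loss at $x$ minus the loss at $x^o$ is $\frac12\|X\delta\|^2-e^\top X\delta$. By (3), (9) and $26\ell\tau\le\bar P/4$,

$$\tfrac14\|X\delta\|^2+\tfrac34\bar Pq\le\Gamma+\bar P|M|.\tag{4}$$

Hence $q\le3s/2$. It follows that $|L|\le2s$ and $\|u\|_1\le\tau q\le6s\lambda$.

*Step 2: curvature.* The vector $\delta$ need not be sparse, so we use Maurey's sampling argument, as in the transfer principle of [13]. Suppose $u\ne0$. Let $\tilde u$ be the average of $s$ independent vectors, each of which equals $\|u\|_1\,\mathrm{sign}(u_i)$ times the $i$th unit vector with probability $|u_i|/\|u\|_1$. If $u=0$, let $\tilde u=0$.

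Then $\tilde\delta=\delta-u+\tilde u$ is $4s$-sparse and has mean $\delta$. By Jensen's inequality, A.3 and A.2,

$$r\|\delta\|^2\le\mathbb E\|X\tilde\delta\|^2\le\|X\delta\|^2+\|u\|_1^2/s\le\|X\delta\|^2+6\lambda\|u\|_1.\tag{5}$$

Since $\lambda\|u\|_1\le2\bar Pq$, inequalities (4) and (5) give

$$r|M|\beta^2/4\le r\|\delta\|^2\le20(\Gamma+\bar P|M|).\tag{6}$$

*Step 3: stationarity.* Now let $x$ satisfy the FONC. Then $\|X\delta\|^2=e^\top X\delta-z^\top\delta$. The product $z_i\delta_i$ is at least $\lambda|\delta_i|/4$ off $S\cup L$, non-negative on $L$, zero on $S\setminus M$, and at least $-\lambda|\delta_i|$ on $M$. By (9),

$$\tfrac34\|X\delta\|^2+\tfrac\lambda8\|u\|_1\le26\ell^2|L|+\lambda\|\delta_M\|_1.$$

Combine this with (5), $|L|\le8\|\delta_L\|^2/\lambda^2$ and $\|\delta_M\|_1\le2\|\delta_M\|^2/\beta$. We obtain

$$r\|\delta\|^2\le10^4\,\frac{\ell^2}{\lambda^2}\|\delta_L\|^2+96\,\frac\lambda\beta\|\delta_M\|^2.\tag{7}$$

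*Step 4: conclusion.* If $\lambda\ge C\ell/\sqrt r$ and $\beta\ge C\lambda/r$, then (7) forces $\delta=0$.

Otherwise, the hypotheses give $\lambda^2\ge C^2\Gamma$ or $r\beta^2\ge C^2(\lambda^2+\Gamma)$. In both cases $r\beta^2\ge C^2(\lambda^2+\Gamma)/2$. Since $\bar P\le4\lambda^2$, (6) then forces $M=\emptyset$.

If now $\lambda\ge C\ell/\sqrt r$, then (7) gives $\delta=0$. If not, then $\Gamma\le\lambda^2/C^2\le\bar P/8$, so (4) gives $q\le1/6$. Hence $L=\emptyset$, and again $\delta=0$. ∎

#### 4.1.2 Proofs of Theorem 2 and Corollary 1

Use the example of Section 4.2 with $k=1$. By Lemma 4(a), we may assume $\lambda>\ell/2$ and $\tau\le\Lambda$. Three cases remain.

- If $\lambda^2\le c^2\Gamma/s$, the point in Lemma 4(d) has gap at most $256s\lambda^2\le\Gamma$.
- If $\lambda^2\le c^2\min\{\Gamma,\ell^2/r\}$, Lemma 4(b) applies and gives a gap of at most $8\lambda^2\le\Gamma$.
- If $\beta\le c\beta_{\lambda,\Gamma}$, Lemma 4(c) applies with $g\le(\lambda^2+\Gamma)/8$. When $\Gamma\ge\lambda^2$, this is at most $\Gamma$. Otherwise $g\le\lambda^2/4\le\lambda\tau/2$, and the gap is zero.

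This proves Theorem 2.

The quantity $\beta_{\lambda,\Gamma}$ increases with $\lambda$, and changes by at most a constant factor when $\lambda$ does. For the corollary, it thus suffices to check that $\beta_{\lambda_\Gamma,\Gamma}\asymp\beta_\Gamma$. We always have $\lambda_\Gamma^2+\Gamma\asymp\ell^2+\Gamma$. If $\Gamma\le\ell^2/r$, then $\lambda_\Gamma^2\asymp\ell^2+\Gamma$, and both squared quantities are of order $(\ell^2+\Gamma)/r$. If $\Gamma>\ell^2/r$, then $\lambda_\Gamma^2\asymp\ell^2/r+\Gamma/s$, which gives the stated formula. ∎

#### 4.1.3 Proof of Theorem 3

*Part 1.* By Lemma 2, we may apply Theorem 1 with $\Gamma=32s\lambda^2/C_0$. For large $C_0$, we have $\lambda\ge C\lambda_\Gamma$, because $\kappa\le\sqrt r$. Moreover, $\beta_{\lambda,\Gamma}^2\le2(\lambda^2/r)\min\{s,1/r\}$. This proves Part 1.

*Part 2.* Use the example of Section 4.2. By Lemma 4(a), assume $\lambda>\ell/2$ and $\tau\le\Lambda$. By Lemma 4(e), the Lasso has gap at least $\Gamma_0:=c_0s\lambda\ell/\kappa$. Put $c_1=c_0/64$.

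If $\tau\le c_1\ell/\kappa$, the point in Lemma 4(d) has gap at most $\Gamma_0$, as required.

Otherwise we use Lemma 4(c). The term $k\ell^2/5000$ in $g$ is at most $\Gamma_0/2$, so it suffices to verify

$$r\beta\le\lambda/8\qquad\text{and}\qquad4kr\beta^2\le\Gamma_0/2.\tag{8}$$

By hypothesis, $r\beta\le\sqrt c\,\ell/\kappa$ and $kr\beta^2\le cs\ell^2/\kappa^2$. In the present case $\ell/\kappa<4\lambda/c_1$. Hence (8) holds for small $c$. ∎

#### 4.1.4 Proof of Theorem 4

*Part 1.* We have $\lambda\ge256\ell$ and $\tau\ge256\ell/\kappa$. For large $C$, also $\beta\ge4(\tau+\lambda/\kappa)$. On the event of Lemma 1 with $r=\kappa$, it follows that $|x_i^o|\ge\tau+\beta/2$ on $S$.

Let $x$ satisfy the FONC and $f(x)\le f(x^{lasso})$, and define $\delta$ and $M$ as before. Then $\|X\delta\|^2=\sum_id_i$, where $d_i=(X_i^\top e-z_i)\delta_i$. These terms satisfy:

- $d_i\le-\lambda|\delta_i|/2$ if $i\notin S$ and $|\delta_i|\le\tau/4$;
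- $d_i\le2\ell|\delta_i|\le\kappa\delta_i^2/2$ for the other $i\notin S$;
- $d_i\le\lambda|\delta_i|\le\kappa\delta_i^2/2$ on $M$, and $d_i=0$ on $S\setminus M$.

Thus $\|X\delta\|^2\le\kappa\|\delta\|^2/2$. Let $J$ index the $s$ entries of $\delta$ of largest magnitude. If $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$, the RE condition gives $\delta=0$. Suppose that this inequality fails.

Put $t=\min_{i\in J}|\delta_i|>0$ and $Q=\sum_{i\in J}P(|\delta_i|)$. Because $P(v)/v$ is non-increasing, $\sum_{i\notin J}P(|\delta_i|)\ge3Q$; this comparison is from [7]. Lemma 2, (9) and the subadditivity of $P$ give

$$32s\lambda\ell/\kappa\ \ge\ \tfrac34\sum_{i\notin S}P(|\delta_i|)-\sum_{i\in S}P(|\delta_i|)\ \ge\ \tfrac94Q-Q\ \ge\ sP(t).$$

By (3), $t\le\tau/4$. In particular $M\subseteq J$, and

$$0\le\sum_id_i\le\lambda\|\delta_J\|_1-\tfrac\lambda2\|\delta_{(J\cup S)^c}\|_1.$$

Since also $\|\delta_{S\setminus J}\|_1\le\|\delta_J\|_1$, we get $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$, a contradiction.

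*Part 2.* Use the example with $k=1$ and $r=\kappa$. By Lemma 4(a), assume $\lambda>\ell/2$. In the weak block, the entries of $x^o$ are almost surely non-zero, and their magnitudes are at most $\beta+\ell/(100\sqrt\kappa)$. If $\tau$ exceeds this number, $x^o$ violates the FONC, and any global minimizer serves. This always happens when $a\ge1/\kappa$, since $\tau>a\ell/2$.

We may therefore assume $a<1/\kappa$ and $\tau\le\Lambda$. As in Section 4.1.3, it remains to check (8) when $\lambda>c_1\ell/(a\kappa)$. In that case $\kappa\beta\le c\lambda/c_1$ and $\beta\le2c\ell/\kappa^2\le2cs\ell/\kappa$. These bounds imply (8). ∎

### 4.2 Auxiliary results

**Lemma 1.** *Under Assumption A, with probability at least $1-5/p$, we have $\|X^\top e\|_\infty\le2\ell$, $\ \|x^o-\theta\|_\infty\le2\ell/\sqrt r$, and*

$$e^\top Xv\le\tfrac14\|Xv\|^2+26\ell\sum_{i\notin S}\min\{|v_i|,\ell\}\qquad\text{for all }v\in\mathbb R^p.\tag{9}$$

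*Proof.* The first two bounds involve $p-s$ linear forms in $\xi$ of norm at most $1$, and $s$ forms of norm at most $r^{-1/2}$. By A.1, they fail with total probability at most $2/p$.

For $T\subseteq S^c$ of size $j\ge1$, consider the span of $\{(I-\Pi_S)X_i:i\in T\}$. Its unit sphere has a $1/2$-net with at most $5^j$ points. Hence the projection of $\xi$ onto this span has norm at most $5\ell\sqrt j$, except with probability $2\cdot5^jp^{-3j}$. The sum over all $T$ is at most $3/p$. Outside these events, for all $v$,

$$e^\top Xv\le5\ell\,\|v_{S^c}\|_0^{1/2}\,\|Xv\|\le\tfrac14\|Xv\|^2+25\ell^2\|v_{S^c}\|_0.$$

Given $v$, independently round each entry with $i\notin S$ and $|v_i|<\ell$ to $0$ or to $\ell\,\mathrm{sign}(v_i)$, preserving its mean. With $R=\sum_{i\notin S}\min\{|v_i|,\ell\}$, the result $\tilde v$ satisfies $\mathbb E\|\tilde v_{S^c}\|_0=R/\ell$ and $\mathbb E\|X\tilde v\|^2\le\|Xv\|^2+\ell R$. Apply the last display to $\tilde v$ and take expectations. ∎

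The next lemma adapts Lemma 6 of [11].

**Lemma 2.** *On the event of Lemma 1, under the RE condition, if $\lambda\ge\mu=4\ell$, then $f(x^{lasso})\le f(x^o)+32s\lambda\ell/\kappa$.*

*Proof.* Let $\delta=x^{lasso}-x^o$. By optimality of the Lasso, its loss minus that of $x^o$ is at most $\mu(\|\delta_S\|_1-\|\delta_{S^c}\|_1)$. Since $e^\top X\delta\le\frac\mu2\|\delta_{S^c}\|_1$, we obtain

$$\tfrac12\|X\delta\|^2+\tfrac\mu2\|\delta_{S^c}\|_1\le\mu\|\delta_S\|_1.$$

Thus $\|\delta\|_1\le3\|\delta_S\|_1$, and the RE condition gives $\|\delta_S\|_1\le8s\ell/\kappa$. Finally, $f(x^{lasso})-f(x^o)\le\mu\|\delta_S\|_1+\lambda\|\delta\|_1\le4\lambda\|\delta_S\|_1$. ∎

**The example.** Assume Condition L, and fix $\beta>0$ and an integer $1\le k\le s/8$. Put

$$D=32s,\quad m=s-4k,\quad N=\Big\lfloor\frac s{200\kappa}\Big\rfloor,\quad\epsilon=\frac1{100},\quad\Lambda=32\sqrt k\Big(\beta+\frac\ell{\sqrt r}\Big).$$

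Let $\Theta>8\sqrt D\Lambda$ be sufficiently large in terms of these numbers.

Let $E(d,\rho)$ be the $d\times d$ correlation matrix whose off-diagonal entries equal $-(1-\rho)/(d-1)$. Its eigenvalue is $\rho$ on the all-ones vector $\mathbf 1$, and is at least $1$ on $\mathbf 1^\perp$. The matrix $X$ is block diagonal, with the blocks below. Unspecified entries of $\theta$ are zero.

1. The *weak block* is $E(2k,2r)^{1/2}$. All its coefficients equal $\beta$.
2. The *decoy block* is $E(D,0)^{1/2}$. Its coefficients equal $\Theta$ on a set $H$ of $2k$ indices. The remaining indices form the set $G$.
3. The *fan block* is $\begin{pmatrix}I_m&\frac2m\mathbf 1\mathbf 1^\top\\0&\gamma I_N\end{pmatrix}$, where $\gamma=\sqrt{1-4/m}$. Its first $m$ coefficients equal $\Theta$.
4. There are $\lfloor n/8\rfloor$ *null pairs*, each equal to $E(2,2r)^{1/2}$.
5. There are $\lfloor n/8\rfloor$ *singletons*, each equal to the $1\times1$ matrix $1$.
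6. The *filler* takes the remaining rows and columns. Its columns are unit vectors with inner products at most $1/D$ in magnitude.

The filler has at least $n/2$ rows and at most $n^2$ columns. It exists by Hoeffding's inequality for random sign vectors. Blocks like the fan are standard violations of the irrepresentable condition [19]. Negatively correlated groups of variables also underlie the hardness results of [2,10].

**Lemma 3.** *The example has unit columns and satisfies A.3 and the RE condition. With probability at least $1-n^{-c}$, the following hold.*

1. *For all indices $j$ in the first three blocks, $|\xi_j|\le\epsilon\ell$ and $|X_j^\top\xi|\le\epsilon\ell$. For $j\in H$, also $|X_j^\top(I-\Pi_G)\xi|\le\epsilon\ell$.*
2. *Some singleton has $\xi_j>\ell/2$, and at least $N$ singletons have $\xi_j\in[4\epsilon\ell,5\epsilon\ell]$.*
3. *In some null pair, both least squares coefficients exceed $\ell/(8\sqrt r)$.*

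*Proof.* The column norms are immediate. In the fan block, write $v=(v_1,v_2)$ and $t=\|Xv\|$, and suppose $\|v_2\|_0\le j$. Then $\|v_2\|\le\sqrt2\,t$ and $\|v_1\|\le t+2\sqrt{j/m}\,\|v_2\|$. Since $m\ge s/2$,

$$\|v\|^2\le(4+32j/s)\,t^2.$$

The choice $j=4s$ gives A.3 for this block. The choice $j=N$ shows that its Gram matrix has smallest eigenvalue at least $2\kappa$.

Blocks 1, 4 and 5 have Gram eigenvalues at least $2r$. Blocks 2 and 6 satisfy $\|Xv\|^2\ge\|v\|^2-\|v\|_1^2/D$, which is at least $\frac78\|v\|^2$ for $4s$-sparse $v$. This proves A.3. Summing over the blocks also gives

$$\|Xv\|^2\ge2\kappa\big(\|v\|^2-\|v\|_1^2/D\big)\qquad\text{for all }v.\tag{10}$$

On the RE cones, $\|v\|_1^2\le16s\|v\|^2$. Hence (10) implies the RE condition.

Item 1 involves $O(s/\kappa)$ linear forms of norm at most one. Each violates its bound with probability at most $2p^{-\epsilon^2/2}$.

The least squares coefficients of a null pair are $\zeta_1/(2\sqrt r)\pm\zeta_2/(2\sqrt{1-r})$, with $\zeta_1,\zeta_2$ independent $N(0,\sigma^2/n)$. So item 3 follows if some pair has $\zeta_1>\ell/2$ and $|\zeta_2|\le\ell/4$. This event, and each event in item 2, has probability at least $p^{-1/8-o(1)}\ge n^{-1/3}$ per block. The blocks are independent, and $N$ is much smaller than $n^{2/3}$. Chebyshev's inequality completes the proof. ∎

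Call a point *wrong* if its support differs from $S$.

**Lemma 4.** *On the event of Lemma 3, the following hold for both penalties, all $a\ge1/2$ and all $\lambda>0$.*

*(a) If $\lambda\le\ell/2$, or if $a\le4$ and $\tau>\Lambda$, some global minimizer is wrong.*

*In (b)–(e), assume $\lambda>\ell/2$ and $\tau\le\Lambda$.*

*(b) If $\tau\le\ell/(8\sqrt r)$, there is a wrong local minimizer with gap at most $2\lambda\tau$.*

*(c) If $r\beta\le\lambda/8$, there is a wrong $k$-optimal point with gap at most $g:=4kr\beta^2+k\ell^2/5000$. Its gap is zero if $g\le\lambda\tau/2$.*

*(d) There is a wrong $k$-optimal point with gap at most $64s\lambda\tau$.*

*(e) For every $\mu\ge0$, every Lasso solution has gap at least $c_0s\lambda\ell/\kappa$, where $c_0=1/80000$.*

*Proof.* Both $f$ and the Lasso objective separate over the blocks. We specify a point in one block and use global minimizers in the others. This preserves local minimality, $k$-optimality and the gap. Below, $X$, $y$, $\xi$ and $f$ refer to the block under discussion.

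For $u\in\mathbb R^{2k}$, define

$$\psi(u)=\frac12\Big(\|u\|^2-\frac{(\mathbf 1^\top u)^2}{2k}\Big)-\frac\lambda2\|u\|_1+\sum_iP(|u_i|).$$

We claim that

$$\psi(u)\ge0\qquad\text{if }\|u\|_\infty\le\tau\text{ or }\|u\|_0\le k.\tag{11}$$

The first case follows from (3). In the second case, $\psi(u)\ge\sum_i\big[u_i^2/4-\frac\lambda2(|u_i|-\tau)_+\big]$. Each term is non-negative because $\tau\ge\lambda/2$.

*(b)* Take the least squares solution in the pair from Lemma 3. Its loss is zero, and the penalty is constant near it and equals $2\bar P\le2\lambda\tau$.

*(c)* Take zero in the weak block. There $\|X^\top y\|_\infty\le2r\beta+\epsilon\ell\le\lambda/2$, so $f(u)-f(0)\ge\psi(u)$. By (11), zero is $k$-optimal. Its gap is at most $f(0)\le\|X\theta\|^2+\|\xi\|^2\le g$.

If $g\le\lambda\tau/2$, every $u$ with $\|u\|_\infty>\tau$ has $f(u)\ge\bar P\ge f(0)$. Together with (11), this makes zero a global minimizer. The bound $\tau\le\Lambda$ was not used in this part.

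*(a)* If $\lambda\le\ell/2$, zero is not stationary in a singleton with $\xi_j>\ell/2$. If $a\le4$ and $\tau>\Lambda$, then $\lambda>8\sqrt k(\beta+\ell)$. The proof of (c) then applies with $g\le\lambda^2/16\le\lambda\tau/2$.

*(d)* In the decoy block, $X\mathbf 1=0$, so $y=-\Theta X_G\mathbf 1+\xi$. Let $\hat x$ be the least squares fit on $G$. Since $\epsilon^2\ell^2\le\lambda\tau$, we have $f(\hat x)\le2D\lambda\tau=64s\lambda\tau$. This bounds the gap.

Suppose that $f(v)\le f(\hat x)$ and $|v_i|\le\tau$ for some $i\in H$. Then $\|X(v-\theta)\|\le3\sqrt{D\lambda\tau}\le3\sqrt{2D}\Lambda$. The left side is at least the distance from $v-\theta$ to the line $\mathbb R\mathbf 1$. So any two entries of $v-\theta$ differ by at most $6\sqrt D\Lambda$. The $i$th entry is at most $\Lambda-\Theta$, and hence $v_j<-\tau$ for all $j\in G$.

This applies to $\hat x$ as well, so $v$ and $\hat x$ pay the same penalty on $G$. With $u=v_H$,

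$$f(v)-f(\hat x)\ge\tfrac12\|(I-\Pi_G)X_Hu\|^2-\epsilon\ell\|u\|_1+\sum_iP(|u_i|)\ge\psi(u).$$

The last step uses $\min_w\|X(u,w)\|^2\ge\min_t\|u-t\mathbf 1\|^2$. Every $v$ near $\hat x$, and every $v$ with $\|v_H\|_0\le k$, has an entry in $H$ of magnitude at most $\tau$. By (11), no such $v$ improves on $\hat x$. Thus $\hat x$ is $k$-optimal, and it omits $H$.

*(e)* Since $N\ge s/(400\kappa)$, it suffices to prove a gap of $N\epsilon\lambda\ell/2$.

First let $\mu\le2\epsilon\ell$. In $N$ singletons, $\xi_j\le5\epsilon\ell$ and the Lasso equals $x_j=\xi_j-\mu\in[2\epsilon\ell,\tau]$. Each contributes at least $f(x_j)-f(0)\ge(\lambda/2-5\epsilon\ell)x_j\ge\epsilon\lambda\ell/2$ to the gap.

Now let $\mu>2\epsilon\ell$, and let $x$ be the Lasso solution in the fan block. If one of its first $m$ entries is below $\tau$, then $\|X(x-\theta)\|\ge\sqrt{2\kappa}(\Theta-\Lambda)$. The noise, the block minimum and the claimed gap are all bounded independently of $\Theta$, since $\lambda\le2\Lambda$. So the claim holds for large $\Theta$.

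Otherwise, the Lasso optimality conditions make each of the first $m$ residuals equal to $\mu$. For each remaining column $j$, they give $2\mu+\gamma(\xi_j-\gamma x_j)\le\mu$. Therefore

$$\gamma x_j-\xi_j\ge\mu\ge|\xi_j|\qquad\text{and}\qquad x_j\ge\epsilon\ell.$$

The loss at $x$ is thus at least the loss at $x^o$, which is half the sum of $\xi_j^2$ over these $N$ indices. The penalty at $x$ is at least $m\bar P+N\epsilon\lambda\ell/2$, whereas at $x^o$ it is at most $m\bar P$. ∎

## 5 A Lower Bound for Local Linear Approximation

Theorem 3 shows that wrong solutions exist below the level of the Lasso. We now show that a standard algorithm can be drawn to them. LLA [20,4] starts from $x^{(0)}=x^{lasso}$ and iterates

$$x^{(t+1)}\in\arg\min_x\ \tfrac12\|Xx-y\|^2+\sum_iP'(|x_i^{(t)}|)\,|x_i|.$$

**Theorem 5.**

1. *Let A.1, A.2 and the RE condition hold. Take $a\in[1/2,4]$, $\mu=4\ell$ and $\lambda=C_0\ell/\kappa$. If $\beta\ge C\ell/\kappa^2$, then LLA converges to $x^{oracle}$ with probability at least $1-5/p$.*

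2. *Let Condition L hold with $r=\kappa\le c$ and $s\ge\kappa^{-3}$. There is a Gaussian instance with $\beta\ge c\ell/\kappa^2$, satisfying the RE condition, on which the following holds with probability at least $0.9$. For both penalties and all $a\in[1/2,4]$, $\lambda>0$ and $\mu\ge\ell/2$, no iterate $x^{(t)}$ with $t\ge1$ has support $S$.*

Large values of $\mu$ give $x^{(0)}=0$, so Part 2 covers that initialization too.

*Proof of Part 1.* Let $Q(v\mid x)$ be the majorant of $f(v)$ obtained by linearizing $P$ at the numbers $|x_i|$. Then $f(x^{(t+1)})\le Q(v\mid x^{(t)})$ for every $v$. In particular, the objective values do not increase. The iterates are bounded by (6), whose proof did not use stationarity.

Any limit point $\bar x$ satisfies $Q(\bar x\mid\bar x)=f(\bar x)\le Q(v\mid\bar x)$ for all $v$, and hence satisfies the FONC. By Theorem 3 with $r=\kappa$, it equals $x^{oracle}$.

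*Proof of Part 2.* Put

$$\eta=2100\kappa,\quad\beta=\frac\ell{6400\eta^2},\quad\lambda_1=2\eta\beta,\quad m=\lfloor s/3\rfloor,\quad D=32s,\quad\Theta_1=800\beta.$$

Let $\Theta_2$ be sufficiently large. Take $\kappa$ so small that $\sqrt\eta\le1/800$.

**The design.** Let $w\in\mathbb R^D$ have alternating entries $\pm D^{-1/2}$. Let $B$ be symmetric, with eigenvalue $\sqrt\eta$ on $\mathbf 1$, eigenvalue $20\eta/\sqrt{D\ln p}$ on $w$, and a common positive eigenvalue on their orthogonal complement. Choose the last one so that $B^2$ has diagonal $1-4/m$. It then exceeds $\sqrt\eta$. The blocks of $X$ are as follows.

- **Type I.** There are two copies of $\begin{pmatrix}I_m&\frac2m\mathbf 1\mathbf 1^\top\\0&B\end{pmatrix}$. The first $m$ coefficients equal $\Theta_1$ in the first copy and $\Theta_2$ in the second. The other coefficients are zero.
- **Type II.** For each integer $1\le j\le1/\eta$, there is a block $\begin{pmatrix}I_{j^2}&-\frac{\sqrt{1-\eta}}j\mathbf 1\\0&\sqrt\eta\end{pmatrix}$ with coefficients $(\Theta_1\mathbf 1,\beta)$.
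- **Type III.** There is one block $E(2,\eta)^{1/2}$ with coefficients $(\beta,\beta)$.

These blocks contain at most $2s/3+2\eta^{-3}+2\le s$ signals. Add $1\times1$ blocks with coefficient $\beta$ to reach $s$. Then add the singletons and the filler of Section 4.2. All columns have norm one.

Types II and III have Gram eigenvalues at least $1-\sqrt{1-\eta}\ge\eta/2$. In type I, write $v=(v_1,v_2)$ and $t=\|Xv\|$, and let $v_2'$ be the part of $v_2$ orthogonal to $w$. Then $\|v_2'\|\le t/\sqrt\eta$ and $\|v_1\|\le t+2\sqrt{D/m}\,\|v_2'\|$. Since $D/m\le128$,

$$\|v\|^2-(w^\top v_2)^2\le1027\,t^2/\eta\le t^2/(2\kappa).$$

Thus (10) holds, and so does the RE condition.

**The noise.** In a type I block, let $\xi'$ consist of the last $D$ entries of $\xi$, and put $h=B^{-1}\xi'$. Each $h_j$ is the sum of two terms. The first is $\pm Z\ell/(20\eta)$, where $Z$ is a standard normal variable common to the block. The second is Gaussian with variance at most $\sigma^2/(n\eta)$.

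We have $0.05\le|Z|\le4$ in both copies with probability at least $0.92$. With probability $1-n^{-c}$, all the second terms are at most $\ell/\sqrt\eta$ in magnitude. Hence, with probability at least $0.9$,

$$\frac\ell{800\eta}\le|h_j|\le\frac\ell{4\eta}\qquad\text{for all }j\text{ in both copies},\tag{12}$$

all entries of $\xi$ in types I–III are at most $\ell/100$ in magnitude, and some singleton has $\xi_j>\ell/2$. Work on this event.

LLA separates over the blocks. All blocks except the filler are invertible, so their iterates are unique. In type III, $\|X^\top y\|_\infty\le\lambda_1$ and $\|y\|\le2\sqrt\eta\,\beta$. Four cases cover all tunings.

*Case 1: $\lambda\le\ell/2$.* The singleton with $\xi_j>\ell/2$ is selected at every step $t\ge1$.

*Case 2: $\tau\ge8\beta$.* In type III, every iterate satisfies $\|Xx-y\|\le\|y\|$, and hence $\|x\|\le4\beta$. By (3), the next weights are at least $\lambda/2\ge\beta\ge\lambda_1$. The block is therefore zero for all $t\ge1$.

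*Case 3: $\lambda\ge\lambda_1$ and $\tau<8\beta$.* If $\mu\ge\lambda_1$, the type III block starts at zero and stays there.

Otherwise, $\eta\beta/\mu\in[1/2,\,1/(3200\eta)]$. So some type II block has

$$\big|\eta\beta-j\sqrt{1-\eta}\,\mu\big|\le\mu/2.$$

In that block, consider the point with entries $y_i-\mu$ for $i\le j^2$ and last entry zero. The inner product of its residual with the last column is $\eta\beta-j\sqrt{1-\eta}\,\mu+\sqrt\eta\,\xi_{j^2+1}$, which is at most $\mu$ in magnitude. Its first $j^2$ entries exceed $8\beta>\tau$. This point is therefore the Lasso solution, and it gives the weights $(0,\dots,0,\lambda)$.

Since $|\eta\beta+\sqrt\eta\,\xi_{j^2+1}|\le\lambda_1\le\lambda$, the next iterate is $(y_1,\dots,y_{j^2},0)$. It gives the same weights, so the last signal is never selected.

*Case 4: $\ell/2<\lambda<\lambda_1$.* Here $\tau<\ell/(800\eta)$. Consider a type I block with coefficient $\Theta$, and a Lasso parameter $\mu'\in[\ell/2,\ \eta\Theta/400]$. Define

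$$v_2=h+\frac{\mu'}\eta\mathbf 1,\qquad(v_1)_i=\Theta+\xi_i-\frac2m\mathbf 1^\top v_2-\mu'.$$

By (12), the entries of $v_2$ lie in $[\mu'/(2\eta),\,3\mu'/(2\eta)]$. The entries of $v_1$ are then at least $(400-384)\mu'/\eta-2\mu'$. So all entries of $v=(v_1,v_2)$ exceed $\tau$. The residual is $(\mu'\mathbf 1,\,-\mu'\eta^{-1/2}\mathbf 1)$, which gives $X^\top(y-Xv)=\mu'\mathbf 1$. Hence $v$ is the Lasso solution.

All weights at $v$ vanish, so the next iterate is the least squares solution of the block. Its last $D$ entries are $h$, and its first $m$ entries are $\Theta+\xi_i-\frac2m\mathbf 1^\top h$. By (12), all of them exceed $\tau$ in magnitude. LLA stays at this point, which has $D$ false positives.

If $\mu\le\eta\Theta_2/400$, apply this argument to the second copy with $\mu'=\mu$. If $\mu$ is larger, the choice of $\Theta_2$ makes the Lasso vanish in the first copy. There $x^{(1)}$ is the Lasso solution with parameter $\lambda<\lambda_1=\eta\Theta_1/400$, and the argument applies with $\mu'=\lambda$. ∎

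## 6 Conclusion

For $a\in[1/2,4]$, the oracle guarantee of [11] extends to SCAD and to all first-order solutions, and its signal condition can be made free of the sparsity. Once $s\ge1/r$, its dependence on $r$ and $\kappa$ cannot be improved in the range of Condition L. Neither retuning $\lambda$ and $\mu$ nor requiring $k$-optimality with $k\le rs$ changes this. The requirement can be lowered by reaching a smaller gap than the Lasso does, or by letting $a$ grow like $1/\kappa$.

These lower bounds are worst-case statements, and the examples mix signals of size $\beta$ with much larger ones. They limit guarantees based on sub-level sets, and LLA, but not every descent algorithm. It remains open whether coordinate descent or proximal gradient from the Lasso, or LLA with $\mu<\ell/2$, attains a better power of $\kappa$ when $a$ is bounded.
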